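# The Limit Experiment of Distributed Covariance Inference Under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several agents hold disjoint coordinates of $m$ Gaussian samples and exchange a limited number of bits to learn about weak correlations between their data. We identify the statistical experiment behind all such problems. As $m\to\infty$, with the dimensions and the bits per sample fixed, every protocol has the same output law as an algorithm that adaptively observes noisy products of the unknown matrix with vectors. This holds for any number of agents and rounds, and each bit buys $2\ln 2$ units of signal-to-noise ratio. A matching scheme makes the equivalence exact at low rates, and tight up to universal constants at all rates. It applies to every compact parameter set and every bounded loss. As an application, finding a canonical direction of strength $\varepsilon\to0$ between two $p$-dimensional vectors costs $(1+o_p(1))\,p\log_2p/\varepsilon^2$ bits.

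## 1. Introduction

In a feature split, the coordinates of a random vector are recorded by different agents. Each agent can estimate its own covariance block, while the cross-covariances require communication. Rahmani et al. (2024) studied how the sample size, the dimensions and the bit budgets determine the estimation error. They treated unstructured matrices and agents that each send one message to a server.

Many related questions arise in practice. The matrix may be sparse, Toeplitz or of low rank. The goal may be a test, a selection or a leading direction. The agents may also interact, and decide what to send from what they have learned. Each such choice has required its own lower bound.

We ask for one description of everything the agents can learn from $m$ samples and $B_1,\dots,B_K$ bits. In the high-accuracy limit there is one, and it involves no encoders. An algorithm chooses a vector $a$ in the coordinates of one agent, multiplies it by the cross-covariance, and observes the product in standard Gaussian noise. *The bits bound the trace of $\sum aa^\top$, and the samples bound its operator norm.*

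**Prior works:** Estimation from compressed correlated sources goes back to Zhang & Berger (1988); see also Han & Amari (1998). For one scalar correlation and unlimited samples, Hadar et al. (2019) proved that the optimal squared error with $B$ interactive bits is $(1+o(1))/(2B\ln2)$. Sahasranand & Tyagi (2021) studied correlation tests between a vector and a scalar. Rahmani et al. (2025) sharpened the bounds for unstructured matrices, treated more agents, and obtained the interactive cost $\widetilde\Theta(d_1d_2/\varepsilon^2)$. Tan & Han (2026) considered sparse cross-covariances. These results bound particular risks or divergences.

Our theorem has the form of Le Cam's asymptotic representation theorem (van der Vaart, 1998, Theorem 7.10). Hirano & Porter (2023) proved such representations for adaptive experiments that draw fresh samples. A protocol instead returns to the same samples many times through arbitrary nonlinear functions. The theorem is also a statistical analogue of query-to-communication lifting (Göös et al., 2017). We know of no earlier representation of this kind for feature-split protocols.

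**Our contributions:**

- We prove that every interactive protocol is asymptotically a matrix–vector query algorithm, with the sharp exchange rate $2\ln2$ for each agent.
- We give a matching scheme. This reduces the trade-off between samples, bits and risk to a Gaussian design problem, for arbitrary structure and loss.
- We solve that problem for canonical correlation analysis, including the leading constant.

Sections 2 and 3 give the notation and the models. Section 4 states the results, and Section 5 recalls the tools. Sections 6 and 7 prove the two directions, and Section 8 concludes.

## 2. Notations

There are $K\ge2$ agents with dimensions $d_1,\dots,d_K$, and $d=\sum_kd_k$. We write $a\cdot b$ and $\|a\|$ for the Euclidean product and norm, also for matrices. Information is measured in nats.

Let $\mathbb H$ be the space of symmetric $d\times d$ matrices whose $K$ diagonal blocks vanish. It carries the product $\langle\theta,\theta'\rangle=\frac12\operatorname{tr}(\theta\theta')$ and the norm $|\theta|$. Quadratic forms on $\mathbb H$ are identified with operators, and $\mathrm{Id}$ is the identity.

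A *design* is a positive semidefinite matrix $D=\operatorname{diag}(D_1,\dots,D_K)$. We put
$$\mathcal J_D[\theta]=\operatorname{tr}(\theta D\theta).$$

A data matrix $Z\in\mathbb R^{m\times d}$ is also viewed as a vector, and $\hat\theta$ denotes the operator $Z\mapsto Z\theta$. The partial trace over the sample index is $\operatorname{ptr}$, so that $\operatorname{ptr}(Z\otimes Z)=Z^\top Z$.

## 3. Problem Formulation

**Protocols.** Under $P_\theta$, the rows of $Z=(X_1,\dots,X_K)$ are i.i.d. $\mathcal N(0,I+\theta/\sqrt m)$, where $\theta\in\mathbb H$. Agent $k$ holds $X_k\in\mathbb R^{m\times d_k}$.

The agents write bits on a public board and may use public and private coins. The board and the public coins determine who writes next and when to stop. Agent $k$ never writes more than $B_k$ bits. A server reads the board and outputs $Y$ in a fixed finite set $\mathcal Y$. Continuous decisions are handled by rounding to a net.

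**Query algorithms.** A query algorithm makes a bounded number of queries. At step $j$ it chooses a design $D^{(j)}$, using its coins and the earlier answers. It receives
$$(D^{(j)})^{1/2}\,\theta+G^{(j)},\tag{1}$$
where $G^{(j)}$ has independent standard normal entries. At the end it outputs $Y\in\mathcal Y$.

The algorithm has *energies* $E=(E_1,\dots,E_K)$ and *cap* $\alpha$ if, on every run,
$$\sum_j\operatorname{tr}D^{(j)}_k\le E_k\quad\text{for all }k,\qquad \sum_jD^{(j)}\preceq\alpha I .$$
After diagonalizing the design, (1) is a list of observations $\theta a+\mathcal N(0,I)$. Each vector $a$ is supported on one agent, who pays $\|a\|^2$.

**Risks.** Let $\Theta\subset\mathbb H$ be compact, and let $\mathcal L:\Theta\times\mathcal Y\to[0,1]$ be any loss. For $\mu>0$ and $b\in(0,\infty)^K$, let
$$\mathcal M_\varepsilon(\mu,b)=\inf_{\text{protocols}}\ \sup_{\theta\in\Theta}\mathbb E\,\mathcal L(\theta,Y),$$
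where the covariance is $I+\varepsilon\theta$, the sample size is $\lfloor\mu/\varepsilon^2\rfloor$, and $B_k\le b_k/\varepsilon^2$. Let $\mathcal Q(E,\alpha)$ be the minimax risk of query algorithms with energies $E$ and cap $\alpha$.

## 4. Main Results

### 4.1. The Lower Bound

**Theorem 4.1.** *Fix $R_1,\dots,R_K>0$ and $\delta>0$. Take any sequence of protocols with $m\to\infty$ and $B_k\le R_km$. Along a subsequence, the law of $Y$ under $P_\theta$ converges to a law $p_\theta$, uniformly on compact subsets of $\mathbb H$. Each of the following exists and has output law exactly $p_\theta$ for every $\theta\in\mathbb H$:*

*(a) a query algorithm with energies $(2\ln2)R_k+\delta$;*

*(b) a query algorithm with energies $(8\ln2)R_k+\delta$ and cap $4$.*

The proof, in Section 6, has three main steps.

**Assigning a direction to the bits.** We attach to each agent a $d_k\times d_k$ matrix that records in which directions she has revealed her data. It increases along almost every run, and its trace counts her bits.

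**Finding a Gaussian remainder.** Given the board, the sample cross-covariance still contains an independent Gaussian component. The matrices above bound its covariance from below.

**Sampling the output.** Removing this component gives positive measures that are consistent along the protocol. Their density ratios are the transition probabilities of the query algorithm.

### 4.2. The Achievable Scheme

To implement a query, an agent describes a noisy projection of her samples. The others report its correlation with their own data.

**Theorem 4.2.** *Consider a query algorithm with energies $E$ and cap $\alpha<1/2$. Suppose that*
$$(2\ln 2)R_k>\frac{E_k}{1-2\alpha}\quad\text{for every }k .$$
*Then there are protocols with $B_k\le R_km$ whose output laws under $P_\theta$ converge to that of the algorithm, uniformly on compact subsets of $\mathbb H$.*

**Corollary 4.3** (Equivalence of risks). *For every $K$, all dimensions, every compact $\Theta$ and every loss $\mathcal L$,*
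$$\lim_{\mu\to\infty}\liminf_{\varepsilon\to0}\mathcal M_\varepsilon(\mu,b)=\lim_{\mu\to\infty}\limsup_{\varepsilon\to0}\mathcal M_\varepsilon(\mu,b)=\mathcal Q\big((2\ln2)\,b,\infty\big).\tag{2}$$
*For each fixed $\mu$, the right side of (2) is a lower bound on $\liminf_\varepsilon\mathcal M_\varepsilon(\mu,b)$, and*
$$\mathcal Q(6b,4\mu)\le\liminf_{\varepsilon\to0}\mathcal M_\varepsilon(\mu,b)\le\limsup_{\varepsilon\to0}\mathcal M_\varepsilon(\mu,b)\le\mathcal Q(b/2,\mu/4).\tag{3}$$

**Corollary 4.4** (Canonical directions). *Let $K=2$ and $d_1=d_2=p$. Let the cross-covariance be $\varepsilon uv^\top$ for unknown unit vectors $u,v$. The agents have $\lfloor\mu/\varepsilon^2\rfloor$ samples and $b_k/\varepsilon^2$ bits, and the server outputs a unit vector $w$. For $\delta\in(0,1)$ and $p\ge p_0(\delta)$, the following hold.*

*(a) Let $b_1+b_2\le(1-\delta)\,p\log_2p$. For every $\mu$ and all small $\varepsilon$, every protocol has $\mathbb P(|w\cdot u|\ge\delta)\le\delta$ for some $u,v$.*

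*(b) Let $b_1=b_2=\frac{1+\delta}2\,p\log_2p$. For large $\mu$ and all small $\varepsilon$, some protocol has $\mathbb P(|w\cdot u|\ge1-\delta)\ge1-\delta$ for all $u,v$.*

Both corollaries are proved in Appendix B.

*Remark 4.5* (Other base points). Suppose the covariance is $C_0+\varepsilon\theta$, where $C_0$ is known and $\kappa^{-1}I\preceq C_0\preceq\kappa I$. Adding public Gaussian noise turns $\kappa^{-1}I+\varepsilon\theta$ into this model, and turns this model into $\kappa I+\varepsilon\theta$. So (3) holds with an extra factor $\kappa^2$ in the resources on each side.

*Remark 4.6* (Boolean functions). Let $K=2$, and let the cross-covariance be $\varepsilon\operatorname{diag}(x)$ with $x\in\{\pm1\}^p$. A query is then equivalent to observing each $\sqrt{e_i}\,x_i+\mathcal N(0,1)$ at total energy $\sum_ie_i$. This is a Gaussian form of the noisy oracle of Ben-David & Blais (2020). Thus (2) lifts the complexity of every partial Boolean function in that model to communication, with no loss in the constant.

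## 5. Preliminaries

### 5.1. Local Asymptotic Normality

Let $z\in\mathbb H$ consist of the off-diagonal blocks of $Z^\top Z/\sqrt m$. Then
$$\langle\theta,z\rangle=\frac{Z\cdot\hat\theta Z}{2\sqrt m},\qquad \mathbb E_0\langle\theta,z\rangle^2=|\theta|^2 .$$
If $\theta_m\to\theta$, then $z$ converges in law to $\mathcal N(\theta,\mathrm{Id})$ under $P_{\theta_m}$.

Suppose $(Y,z)$ converges in law to $(Y^*,z^*)$ under $P_0$. Le Cam's third lemma (van der Vaart, 1998, Theorems 6.6 and 7.2) gives
$$P_{\theta_m}(Y=y)\longrightarrow p_\theta(y):=\mathbb E\big[\mathbb 1_{\{Y^*=y\}}\,e^{\langle\theta,z^*\rangle-|\theta|^2/2}\big].\tag{4}$$

A query with design $D$ has a sufficient statistic $s\sim\mathcal N(\mathcal J_D\theta,\mathcal J_D)$ in $\mathbb H$. Its likelihood ratio against $\theta=0$ is $\exp(\langle\theta,s\rangle-\mathcal J_D[\theta]/2)$.

### 5.2. The Poincaré Inequality

A random vector $W$ has Poincaré constant $P$ if $\operatorname{Var}q(W)\le P\,\mathbb E\|\nabla q(W)\|^2$ for all smooth $q$. The law $\mathcal N(0,\sigma^2I)$ has constant $\sigma^2$. The property passes to products of independent vectors and implies that all moments are finite.

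### 5.3. The Föllmer Drift

Let $X$ be standard Gaussian, and let $V$ satisfy $I(X;V)<\infty$. Let $f_V$ be the conditional density of $X$ relative to its Gaussian law. Let $(W_s)_{s\le1}$ be a Brownian motion with $W_1=X$, whose bridge is independent of all other variables. Put
$$u_s^V=\frac{\mathbb E[X\mid W_s,V]-W_s}{1-s}.$$
Given $V$, the process $\beta^V_s=W_s-\int_0^su_t^V\,dt$ is a Brownian motion, and
$$\ln f_V(X)=\int_0^1u^V\cdot d\beta^V+\frac12\int_0^1\|u^V\|^2ds,\qquad \mathbb E\int_0^1\|u^V\|^2ds=2I(X;V).\tag{5}$$
See Föllmer (1985) and Lehec (2013).

## 6. Proof of the Lower Bound

### 6.1. Proof of Theorem 4.1

Probabilities are under $P_0$ unless stated otherwise. We use two lemmas, proved in Appendix A.

For standard Gaussian $X\in\mathbb R^{m\times p}$, define the *information matrix*
$$A^V=\frac1m\,\mathbb E\Big[\int_0^1(u^V_s)^\top u_s^V\,ds\ \Big|\ X,V\Big]\in\mathbb R^{p\times p}.$$
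A related matrix-valued entropy appears in Shenfeld (2024).

**Lemma 6.1.** *Suppose $I(X;V)=O(m)$. Then the following hold.*

*(a) $\mathbb E\,\big|\operatorname{tr}A^V-\frac2m\ln f_V(X)\big|=O(m^{-1/2})$.*

*(b) If $V$ is a function of $V'$ and $I(X;V')<\infty$, then $A^{V'}=A^V+\Delta+\Xi$, where*
$$\Delta\succeq0,\qquad\mathbb E\operatorname{tr}\Delta=\tfrac2mI(X;V'\mid V),\qquad\mathbb E\|\Xi\|=O(m^{-1/2}).$$

*(c) With $\Sigma=\operatorname{Cov}(X\mid V)$,*
$$-\tfrac1m\operatorname{ptr}\ln\Sigma\ \preceq\ \mathbb E\big[A^V+I-\tfrac1mX^\top X\ \big|\ V\big].$$

**Lemma 6.2.** *For each $m$, let $V$ be a finite-valued variable given which $X_1,\dots,X_K$ are independent. There is a variable $V'$ that determines $V$, preserves this conditional independence, and satisfies $I(X_k;V'\mid V)=o(m)$ for all $k$. It also has the following property.*

*Let $U$ and $\Sigma$ be the mean and covariance of $Z$ given $V'$. Define $\ell\in\mathbb H$ and a form $\mathcal V\succeq0$ by*
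$$\langle\theta,\ell\rangle=\frac{\hat\theta U\cdot(Z-U/2)}{\sqrt m},\qquad\mathcal V[\theta]=\frac{\operatorname{tr}(\Sigma\hat\theta\Sigma\hat\theta)}{2m}.$$
*Then, for all $\theta$ in a countable dense subset of $\mathbb H$,*
$$\mathbb E[e^{i\langle\theta,z\rangle}\mid V']=\mathbb E[e^{i\langle\theta,\ell\rangle}\mid V']\,e^{-\mathcal V[\theta]/2}+o_P(1).\tag{6}$$

**Step 0: Coins.** By (4), only the limiting law of $(Y,z)$ under $P_0$ matters. A mixture of laws can be approximated weakly by finite mixtures. We may therefore assume that all coins are public and take finitely many values.

**Step 1: An increasing, predictable design.** Fix $\eta>0$. Cut the board into $N=\lceil\sum_kR_k/\eta\rceil$ epochs of at most $\lceil\eta m\rceil$ bits. Let $\Pi_j$ consist of the coins and the first $j$ epochs.

Given $\Pi_j$, each $X_k$ is restricted to a set of its own, so the $X_k$ remain independent. Let $e^{-\iota_{k,j}}$ be the Gaussian measure of agent $k$'s set. It equals the product of the conditional probabilities of her bits, and $\iota_{k,j}=\ln f_{\Pi_j}(X_k)$.

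Replace her bits by fair coin flips and keep the other conditional probabilities. The total mass of the resulting transcripts is at most one, so $\mathbb Ee^{\iota_{k,j}}\le2^{B_k}$. The same argument within one epoch gives $\mathbb Ee^{\iota_{k,j}-\iota_{k,j-1}}\le2^{\lceil\eta m\rceil}$.

Let $A_{k,j}$ be the information matrix of $X_k$ for $V=\Pi_j$, and let $A_j=\operatorname{diag}(A_{1,j},\dots,A_{K,j})$. By Lemma 6.1(a), these matrices are uniformly integrable in $m$. Put $\zeta=\eta/(3N)$. Lemma 6.1(a),(b) and Markov's inequality show that, with probability tending to one,
$$\operatorname{tr}A_{k,j}\le(2\ln2)R_k+\eta,\qquad-\zeta I\preceq A_j-A_{j-1}\preceq\tfrac32\eta I .\tag{7}$$

For each $k$, fix a finite $\zeta$-net in operator norm of the positive semidefinite matrices with trace at most $(2\ln2)R_k+\eta$. Round each block of $A_j$ to a nearest net point, and call the result $\Lambda_j$. Put $\Lambda_0=M_0=0$ and
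$$M_j=\Lambda_{j-1}+(3\eta+3j\zeta)I,\qquad1\le j\le N .$$
By (7), with probability tending to one,
$$M_{j-1}\preceq M_j,\qquad A_j\preceq M_j-\eta I.\tag{8}$$
The $k$th block of $M_j$ always has trace at most $(2\ln2)R_k+5\eta d_k$.

Define the history $H_j=(\Lambda_1,\dots,\Lambda_j)$, and append $Y$ to $H_N$. Histories lie in a finite set that does not depend on $m$. The matrix $M_j$ is a function of $H_{j-1}$.

**Step 2: The Gaussian remainder.** Fix $j$. The $k$th blocks of $\Lambda_1,\dots,\Lambda_j$ depend only on $(X_k,\Pi_j)$. So the agents' data are independent given $V=(\Pi_j,H_j)$. Apply Lemma 6.2 to obtain $V'$, $\Sigma$, $\ell_j$ and $\mathcal V_j$.

We have $I(X_k;V'\mid\Pi_j)=o(m)$. Parts (b) and (c) of Lemma 6.1 therefore give
$$-\tfrac1m\operatorname{ptr}\ln\Sigma\preceq\mathbb E[A_j\mid V']+o_P(1)\,I .$$
By (8) and uniform integrability, the right side is at most $M_j$ with probability tending to one.

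Let $\sigma_a>0$ be the eigenvalues of $\Sigma$, and write $\hat\theta$ in its eigenbasis. Since $xy\ge1+\ln x+\ln y$,
$$\mathcal V_j[\theta]=\frac1{2m}\sum_{a,b}\sigma_a\sigma_b\,\hat\theta_{ab}^2\ \ge\ |\theta|^2+\operatorname{tr}\Big(\theta\,\big(\tfrac1m\operatorname{ptr}\ln\Sigma\big)\,\theta\Big).$$
Hence, with probability tending to one,
$$\mathcal I_j:=\mathrm{Id}-\mathcal V_j\ \preceq\ \mathcal J_{M_j}.\tag{9}$$

Given $V'$, the variable $\langle\theta,z-\ell_j\rangle$ is centered, is uncorrelated with $\ell_j$, and has variance $\mathcal V_j[\theta]$. Thus $\mathbb E\langle\theta,\ell_j\rangle^2+\mathbb E\mathcal V_j[\theta]=|\theta|^2$, and $(\ell_j,\mathcal V_j)$ is tight.

Pass to a subsequence on which $z$, $H_N$ and all $(\ell_j,\mathcal V_j)$ converge jointly in law. From now on these symbols denote the limits. Both (9) and $M_{j-1}\preceq M_j$ hold almost surely. By (6) and continuity, for every history $h$ of length $j$ and every $\theta$,
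$$\varphi_h(\theta):=\mathbb E\big[\mathbb 1_{\{H_j=h\}}e^{i\langle\theta,z\rangle}\big]=\mathbb E\big[\mathbb 1_{\{H_j=h\}}e^{i\langle\theta,\ell_j\rangle-\mathcal V_j[\theta]/2}\big].\tag{10}$$

**Step 3: The algorithm.** Discard the histories of probability zero. By (9), we can add to $\ell_j$ a conditionally centered Gaussian vector with covariance $\mathcal J_{M_j}-\mathcal I_j$. Let $\nu_h$ be the law of the sum, restricted to the event $\{H_j=h\}$. It is a finite positive measure. By (10), its Fourier transform is
$$\widehat\nu_h(\theta)=\varphi_h(\theta)\exp\big(\tfrac12|\theta|^2-\tfrac12\mathcal J_{M_j}[\theta]\big).\tag{11}$$
For the empty history, (11) holds with $\nu_\emptyset=\delta_0$.

Let $g$ be a history of length $j-1$. Its one-step extensions $h$ share the same $M_j$, and $\sum_h\varphi_h=\varphi_g$. Therefore (11) implies
$$\sum_h\nu_h=\nu_g*\mathcal N\big(0,\mathcal J_{M_j-M_{j-1}}\big).\tag{12}$$

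The algorithm stores a history $g$ and a vector $y\in\mathbb H$, initially empty and zero. At step $j$ it does the following.

1. It queries the design $M_j-M_{j-1}$, which is determined by $g$.
2. It adds the sufficient statistic of the answer to $y$.
3. It extends $g$ to $h$ with probability $\big(d\nu_h/d\sum_{h'}\nu_{h'}\big)(y)$.

It outputs the value of $Y$ contained in the last history.

When $\theta=0$, induction with (12) shows that the algorithm reaches $h$ with $y\in dy$ with probability $\nu_h(dy)$. For general $\theta$, the likelihood ratios of the queries multiply. So it ends at $h$ with probability
$$q_\theta(h)=\int\exp\big(\langle\theta,y\rangle-\tfrac12\mathcal J_{M_N}[\theta]\big)\,\nu_h(dy).$$
This is finite for all real $\theta$, so it extends to an entire function. By (11), at imaginary arguments it agrees with the entire function $\mathbb E[\mathbb 1_{\{H_N=h\}}e^{\langle\theta,z\rangle-\langle\theta,\theta\rangle/2}]$. The two functions are therefore equal.

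By (4), the output law is $p_\theta$. The total design is $M_N$, so taking $\eta$ small proves (a).

**Step 4: The cap.** Sum (10) over $h$. This shows that $\ell_j+\mathcal N(0,\mathcal V_j)$ is standard Gaussian, so
$$\mathbb E\exp\big(t\langle\theta,\ell_j\rangle-t^2\mathcal I_j[\theta]/2\big)=1\quad\text{for all real }t .$$
Letting $t\to\infty$ gives $\mathcal I_j[\theta]\ge0$ almost surely. Thus $0\preceq\mathcal I_j\preceq\mathrm{Id}$.

Let $F$ be the spectral projection of $M_j$ onto $[0,1]$. It is block diagonal, so $F\theta F\in\mathbb H$. Then
$$\mathcal I_j[\theta]\le2\mathcal J_{M_j}[F\theta F]+2|\theta-F\theta F|^2\le2\operatorname{tr}\big(\theta\,(M_jF+I-F)\,\theta\big)\le\mathcal J_{M_j'}[\theta],$$
where $M_j'=4M_j(I+M_j)^{-1}$. The last step uses $\min(x,1)\le2x/(1+x)$.

The map $M\mapsto M(I+M)^{-1}$ is operator monotone, so the $M_j'$ increase. They also satisfy $M_j'\preceq4I$ and $M_j'\preceq4M_j$. Step 3 with $M_j'$ in place of $M_j$ proves (b). $\square$

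### 6.2. Comparison with Strong Data Processing

Rahmani et al. (2024) bound the information that the messages carry about the parameter and then apply Fano's inequality. In Corollary 4.4, the parameter has metric entropy of order $p$ and the contraction coefficient is $\varepsilon^2$. That route gives the order $p/\varepsilon^2$.

The additional logarithm arises because early messages cannot yet be aimed at $u$ and $v$. Seeing this requires the order in which information is acquired. Theorem 4.1 retains that order, because each $M_j$ is determined by the preceding history.

## 7. Statement of Achievable Scheme and Proof of Theorem 4.2

The agents can answer queries about the empirical matrix $z$. We first show that such queries suffice.

**Replacing $\theta$ by $z$.** Suppose $z\sim\mathcal N(\theta,\mathrm{Id})$, and put $c=1/(1-2\alpha)$. When the algorithm requests $D^{(j)}$, we query $z$ with design $cD^{(j)}$. Let $S_j=\sum_{i\le j}D^{(i)}$.

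Integrating out $z$ shows that the likelihood ratio of everything seen so far has the form $\exp(\langle\theta,w_j\rangle-\mathcal F_j[\theta]/2)$. Here $w_j$ is observable and
$$\mathcal F_j=\mathrm{Id}-(\mathrm{Id}+c\mathcal J_{S_j})^{-1}.$$
Since $\mathcal J_{S_j}\preceq2\alpha\,\mathrm{Id}$, we have $\mathcal F_j\succeq\mathcal J_{S_j}$.

The increment $\mathcal G=\mathcal F_j-\mathcal F_{j-1}$ is positive semidefinite and is known before the query. Under $\theta=0$, the quotient of consecutive likelihood ratios has conditional mean one. This identifies the conditional moment generating function of $w_j-w_{j-1}$. It follows that, under $\theta$, the conditional law of $w_j-w_{j-1}$ is $\mathcal N(\mathcal G\theta,\mathcal G)$.

Call a variable with this law an observation with information $\mathcal G$. By sufficiency, one with information $\mathcal G'+\mathcal G''$ can be split, without knowing $\theta$, into independent ones with informations $\mathcal G'$ and $\mathcal G''$.

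We keep a reserve observation with information $\mathcal F_j-\mathcal J_{S_j}$. At each step we add the new increment to the reserve, split off a part with information $\mathcal J_{D^{(j)}}$, and use that part to generate the answer (1). This simulates the algorithm exactly.

The output law is now a bounded continuous function of $z$, averaged over $z$. By Section 5.1, we may replace the Gaussian $z$ by the empirical one at a cost of $o(1)$.

**Describing a noisy projection.** To answer a query $D$ about $z$, agent $k$ publishes
$$T_k=X_kD_k^{1/2}+G_k,$$
where $G_k$ is standard Gaussian. She uses rejection sampling from public randomness, as in Harsha et al. (2010).

Fix $\eta>0$ and put $L=\exp(m(\operatorname{tr}D_k+\eta)/2)$. Let $r$ be the density of the desired law of $T_k$ relative to the standard Gaussian law. Under the desired law, $\ln r$ is Gaussian with mean $\frac12\|X_kD_k^{1/2}\|^2$ and twice that variance. Since $Z^\top Z/m\to I$, we have $r\le L$ with probability tending to one.

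She scans public standard Gaussian matrices and accepts each with probability $\min(1,r/L)$. She then sends the first accepted index. The accepted matrix has the desired law up to $o(1)$ in total variation. The index is at most $mL$ with probability tending to one.

**Reporting the correlations.** Each agent $l\ne k$ reports
$$T_k^\top X_l/\sqrt m=D_k^{1/2}z_{kl}+G_k^\top X_l/\sqrt m .$$
Given $Z$, the noise terms are jointly Gaussian, with covariance tending to the identity. The diagonal blocks are filled with public noise.

The reports use dithered rounding with step $1/m$. This adds uniform noise of that width and costs $O(\log m)$ bits with probability tending to one. The result is within $o(1)$ in total variation of $D^{1/2}z+G$.

With $N$ queries, agent $k$ writes at most $m(cE_k+N\eta)/(2\ln2)+O(\log m)$ bits. This is below $R_km$ when $\eta$ is small and $m$ is large. On the exceptional events she sends a default message. All estimates are uniform for $\theta$ in a compact set. $\square$

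## 8. Conclusion

Near independence, interactive inference from split Gaussian features has a simple limit: adaptive noisy matrix–vector multiplication. Communication limits the trace of each agent's design, and the sample size limits its operator norm. Any bound for this experiment transfers to protocols.

The result is asymptotic. The dimensions are fixed before $\varepsilon\to0$, and the sample size is an arbitrary fixed multiple of $\varepsilon^{-2}$. We give no rate of convergence, and we do not treat unrestricted sample sizes. The lower bound covers simultaneous messages, but the matching scheme uses feedback.

## A. Materials for Completing the Proof of Theorem 4.1

### A.1. Proof of Lemma 6.1

Part (a) follows from (5), Itô's isometry and conditioning on $(X,V)$.

For (b), write $u=u^V$ and $u'=u^{V'}$. Then
$$\int_0^1u^\top(u'-u)\,ds=\int_0^1u^\top d\beta^V-\int_0^1u^\top d\beta^{V'}.$$
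The process $u$ is adapted to both filtrations. So each integral on the right has mean zero and expected squared norm $2p\,I(X;V)=O(m)$.

Expand $(u')^\top u'$ around $u$, integrate, and condition on $(X,V')$. The term $u^\top u$ gives $A^V$, because the bridge is independent of $(X,V')$. The term $(u'-u)^\top(u'-u)$ gives $\Delta$, and the cross terms give $\Xi$. The value of $\mathbb E\operatorname{tr}\Delta$ follows from (5).

For (c), condition on $V$ and let $U$ be the mean of $X$. We have $W_s=sX+\sqrt{s(1-s)}\,G$ with $G$ independent of $X$. Therefore
$$\mathbb Eu_s=U,\qquad\operatorname{Cov}(W_s)=s\big(I+s(\Sigma-I)\big),\qquad\operatorname{Cov}(u_s,W_s)=s(\Sigma-I).$$
The covariance of $u_s$ dominates that of its linear regression on $W_s$. Hence
$$\int_0^1\mathbb E[u_s\otimes u_s]\,ds\succeq U\otimes U+\int_0^1\frac{s(\Sigma-I)^2}{I+s(\Sigma-I)}\,ds=\mathbb E[X\otimes X]-I-\ln\Sigma .$$
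Take the partial trace and divide by $m$. $\square$

### A.2. Two Auxiliary Lemmas

The first lemma is a decrement argument in the spirit of Austin (2018).

**Lemma A.1.** *Let $\mathbb E\|X\|^2<\infty$, and let $\widetilde X=X+\sigma G$ with $G$ standard Gaussian and independent of everything else. There is a variable $T$ with $I(X;T)\le\mathbb E\|X\|^2/\sigma^2$ such that, given $T$, the vector $\widetilde X$ almost surely has Poincaré constant $2\sigma^2$.*

*Proof.* Choose $T$ to minimize
$$\Psi(T)=I(X;\widetilde X\mid T)+\tfrac12I(X;T).$$
To see that a minimizer exists, identify $T$ with the conditional law of $X$. The distributions of $T$ with the given barycenter form a weakly compact set. On this set, $\Psi$ is the integral of a nonnegative lower semicontinuous function. Comparison with a constant $T$ gives $I(X;T)\le2I(X;\widetilde X)\le\mathbb E\|X\|^2/\sigma^2$.

Take a bounded continuous $g$ and an event $\mathcal S$ determined by $T$. For small $t$, append to $T$ a random sign with conditional mean $t\,\mathbb 1_{\mathcal S}\,(g(X)-\mathbb E[g(X)\mid T])$. This changes $\Psi$ by
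$$\frac{t^2}2\,\mathbb E\,\mathbb 1_{\mathcal S}\Big[\tfrac12\operatorname{Var}(g(X)\mid T)-\operatorname{Var}\big(\mathbb E[g(X)\mid\widetilde X,T]\ \big|\ T\big)\Big]+O(t^4).$$
By minimality the bracket is almost surely nonnegative. Apply this to a countable dense family of functions $g$. It follows that, given $T$, the squared maximal correlation between $X$ and $\widetilde X$ is at most $1/2$.

Maximal correlation is symmetric. So, conditionally on $T$,
$$\operatorname{Var}q(\widetilde X)=\operatorname{Var}\mathbb E[q\mid X]+\mathbb E\operatorname{Var}(q\mid X)\le\tfrac12\operatorname{Var}q(\widetilde X)+\sigma^2\,\mathbb E\|\nabla q\|^2.\qquad\square$$

The second lemma is a joint version of the central limit theorem for inner products (cf. Jiang et al., 2020). Anti-concentration of inner products on rectangles is the basis of the lower bound of Chakrabarti & Regev (2012).

**Lemma A.2.** *Let $W=(W_1,\dots,W_K)\in\mathbb R^{m\times d}$ have independent centered blocks, each with Poincaré constant $P$. Let $\Sigma$ be its covariance, and let $U$ be fixed with $\|U\|^2\le2dm$. Put*
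$$S=\frac{\hat\theta U\cdot W}{\sqrt m},\qquad Q=\frac{W\cdot\hat\theta W}{2\sqrt m},\qquad v=\frac{\operatorname{tr}(\Sigma\hat\theta\Sigma\hat\theta)}{2m}.$$
*Then $|\mathbb Ee^{i(S+Q)}-e^{-v/2}\,\mathbb Ee^{iS}|\le C/\sqrt m$, where $C$ depends only on $P,d,\theta$.*

*Proof.* The Poincaré inequality gives $\Sigma\preceq PI$ and $\operatorname{Var}(W\cdot\Gamma W)\le4P^2\|\Gamma\|^2$ for every matrix $\Gamma$. By duality, every complex variable $\phi$ with $|\phi|\le1$ satisfies
$$\|\mathbb E[\phi W]\|\le\sqrt P,\qquad\|\mathbb E[\phi\,(W\otimes W-\Sigma)]\|\le2P.\tag{13}$$

Let $\chi_k$ be the characteristic function of $W_k$, and put $r_k(\xi)=\nabla\chi_k(\xi)+\chi_k(\xi)\Sigma_k\xi$. Its derivative is
$$\nabla r_k=(\nabla^2\chi_k+\chi_k\Sigma_k)+\Sigma_k\xi\otimes\nabla\chi_k .$$
By (13), both $\|r_k(\xi)\|$ and the Frobenius norm $\|\nabla r_k(\xi)\|$ are at most $C(1+\|\xi\|)$.

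For $t\in[0,1]$, put
$$\psi(t)=\mathbb Ee^{i(S+tQ)},\qquad\omega_k=\frac{(\hat\theta W)_k}{\sqrt m},\qquad\xi_k=\frac{(\hat\theta U)_k}{\sqrt m}+t\omega_k .$$
The vectors $\omega_k$ and $\xi_k$ have bounded second moments. They do not depend on $W_k$, because the diagonal blocks of $\theta$ vanish.

We have $Q=\frac12\sum_k\omega_k\cdot W_k$. Also $e^{i(S+tQ)}=\phi_ke^{i\xi_k\cdot W_k}$, where $|\phi_k|=1$ and $\phi_k$ does not depend on $W_k$. Integrating over $W_k$ gives
$$\psi'(t)=\frac12\sum_k\mathbb E[\phi_k\,\omega_k\cdot r_k(\xi_k)]-\frac12\mathbb E\Big[e^{i(S+tQ)}\sum_k\omega_k\cdot\Sigma_k\xi_k\Big].$$

The map $W\mapsto\xi_k$ is $O(m^{-1/2})$-Lipschitz. The Poincaré inequality therefore gives $\mathbb E\|r_k(\xi_k)-\mathbb Er_k(\xi_k)\|^2=O(1/m)$. By (13), $\|\mathbb E\phi_k\omega_k\|=O(m^{-1/2})$. So the first sum is $O(m^{-1/2})$.

The sum inside the second expectation equals $m^{-1}\hat\theta W\cdot\Sigma\hat\theta(U+tW)$. It has mean $2tv$ and variance $O(1/m)$. Thus $\psi'(t)=-tv\,\psi(t)+O(m^{-1/2})$. Integrating from $0$ to $1$ proves the claim. $\square$

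### A.3. Proof of Lemma 6.2

First fix $\sigma$. For each value of $V$, apply Lemma A.1 to each agent independently, and set $V'=(V,T_1,\dots,T_K)$. The blocks remain conditionally independent, and $I(X_k;V'\mid V)\le md_k/\sigma^2$.

Let $\tilde z$ be the statistic $z$ computed from $Z+\sigma G$. Put $c_\sigma=\exp(-(\sigma^2+\sigma^4/2)|\theta|^2)$. We compute the conditional characteristic function of $\tilde z$ in two ways.

First, $\langle\theta,\tilde z-z\rangle=a\cdot G+\frac12G\cdot\Gamma G$, where $a=\sigma\hat\theta Z/\sqrt m$ and $\Gamma=\sigma^2\hat\theta/\sqrt m$. These satisfy
$$\|a\|^2=2\sigma^2|\theta|^2+o_P(1),\qquad\operatorname{tr}\Gamma=0,\qquad\operatorname{tr}\Gamma^2=2\sigma^4|\theta|^2,\qquad\|\Gamma\|_{\rm op}\to0 .$$
The Gaussian integral over $G$ is
$$\det(I-i\Gamma)^{-1/2}\exp\big(-\tfrac12a\cdot(I-i\Gamma)^{-1}a\big)=c_\sigma+o_P(1).$$
Hence
$$\mathbb E[e^{i\langle\theta,\tilde z\rangle}\mid V']=c_\sigma\,\mathbb E[e^{i\langle\theta,z\rangle}\mid V']+o_P(1).\tag{14}$$

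Second, $\|U\|^2\le\mathbb E[\|Z\|^2\mid V']\le2dm$ with probability tending to one. Apply Lemma A.2 conditionally on $V'$ to $W=Z-U+\sigma G$, whose covariance is $\Sigma+\sigma^2I$. Here
$$v=\mathcal V[\theta]+\frac{\sigma^2}m\operatorname{tr}(\hat\theta\Sigma\hat\theta)+\sigma^4|\theta|^2 .$$
The linear term $S$ contains an independent Gaussian summand of variance $\sigma^2\|\hat\theta U\|^2/m$. The two terms of order $\sigma^2$ add up to
$$\frac{\sigma^2}m\,\mathbb E[\|Z\theta\|^2\mid V']=2\sigma^2|\theta|^2+o_P(1).$$
Therefore
$$\mathbb E[e^{i\langle\theta,\tilde z\rangle}\mid V']=c_\sigma\,\mathbb E[e^{i\langle\theta,\ell\rangle}\mid V']\,e^{-\mathcal V[\theta]/2}+o_P(1).$$

Comparing with (14) gives (6) for each fixed $\sigma$ and $\theta$. Finally, let $\sigma=\sigma_m\to\infty$ slowly enough that (6) persists on a countable dense set. Then $I(X_k;V'\mid V)=o(m)$. $\square$

## B. Proofs of the Corollaries

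### B.1. Proof of Corollary 4.3

The local parameter of Section 3 tends to $\sqrt\mu\,\theta$, and the rates tend to $b_k/\mu$. A design $D$ for $\sqrt\mu\,\theta$ is the design $\mu D$ for $\theta$. Theorem 4.1(b) gives the left side of (3), since $8\ln2<6$. Theorem 4.2 with $\alpha=1/4$ gives the right side.

Next, $\mathcal Q(\cdot,\infty)$ is continuous. Take an algorithm with energies $E_k+\delta$. Multiply the $k$th block of each design by $E_k/(E_k+\delta)$, and pass on the answers unchanged. By the chain rule, the relative entropy between the two output laws is at most $K\delta\|\theta\|_{\rm op}^2/2$. Pinsker's inequality gives continuity.

Theorem 4.1(a) now gives the lower bound in (2) for every $\mu$. For the upper bound, take an algorithm with energies slightly below $(2\ln2)b$. After rescaling, its cap is $O(1/\mu)$, so Theorem 4.2 applies for all large $\mu$. $\square$

### B.2. Proof of Corollary 4.4

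By Corollary 4.3 and rounding to a net, it suffices to prove two statements about query algorithms as $p\to\infty$. With total energy $E\le(2-\delta)p\ln p$, the overlap $|w\cdot u|$ tends to zero in probability under the uniform prior. With energy $(1+\delta)p\ln p$ per agent, it can be made to tend to one. Write $L=\ln p$.

**Lower bound.** We track the alignment of the queries with the signal, as Simchowitz et al. (2018) do for exact matrix–vector products.

First let $u,v$ be independent $\mathcal N(0,I/p)$ vectors, and split each query into single vectors. A vector $a$ of Agent 1 returns $(a\cdot u)v+\mathcal N(0,I)$. A vector $a$ of Agent 2 returns $(a\cdot v)u+\mathcal N(0,I)$. Up to time $t$, let $x_t$ be the sum of $(a\cdot u)^2$ over Agent 1's vectors. Let $y_t$ be the sum of $(a\cdot v)^2$ over Agent 2's vectors.

Given $v$ and the answers, $u$ is Gaussian with precision
$$(p+y_t)I+\|v\|^2\sum_{\text{Agent 1}}aa^\top .$$
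Its mean $\bar u_t$ is a martingale with conditionally Gaussian increments. Write $\bar u_t=\bar u^1_t+\bar u^2_t$, according to whose query caused the increment. The following three estimates hold together with probability $1-O(L^{-3})$.

1. We have $\mathbb E\sum(a\cdot(u-\bar u_{t-1}))^2\le E/p$, summing over Agent 1's vectors. By Markov's inequality, this sum is at most $L^4$.

2. The total variance of $\bar u^1$ is at most $E/p^2$. By Doob's inequality, $\max_t\|\bar u^1_t\|^2\le L^4/p$.

3. For all $t$, we have $\|\bar u^2_t\|^2\le(1+o(1))(y_t+1)/p$.

To prove the third estimate, note that the increments of $\bar u^2$ have covariance at most $(y_t-y_{t-1})I/p^2$. So $\exp(p\,\xi\cdot\bar u^2_t-\|\xi\|^2y_t/2)$ is a supermartingale for each $\xi$. Average over $\xi\sim\mathcal N(0,I/s)$, as in Abbasi-Yadkori et al. (2011), and apply the maximal inequality. With probability at least $1-1/p$,
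$$p^2\|\bar u^2_t\|^2\le(y_t+s)\big(p\ln(1+y_t/s)+2L\big)\quad\text{for all }t .$$
Take a union bound over powers of two $1\le s\le p^3$. Since $y_t\le E\|v\|^2$, outside an exponentially small event we can choose $s$ between $(y_t+1)L$ and $2(y_t+1)L$. This gives the estimate.

Now use $(r+r')^2\le(1+1/L)r^2+(1+L)r'^2$. At a query $a$ of Agent 1, the three estimates give
$$x_t-x_{t-1}\le(1+o(1))\frac{\|a\|^2}p\,(y_{t-1}+L^6)+e_t,\qquad e_t\ge0,\quad\sum_te_t\le L^6 .$$
The symmetric bound holds for Agent 2.

The matrix $\left(\begin{smallmatrix}1&\lambda\\0&1\end{smallmatrix}\right)$ has operator norm at most $e^{\lambda/2}$. Applying this to the vector $(x_t+L^6,\,y_t+L^6)$ gives, for large $p$,
$$y_t\le4L^6\exp\Big((1+o(1))\frac E{2p}\Big)\le p^{1-\delta/3}.$$
Hence $\|\bar u_t\|=o(1)$ at the final time. The posterior covariance is at most $I/p$, so $|w\cdot u|/\|u\|=o(1)$ with probability $1-O(L^{-3})$.

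To pass to unit vectors, condition on the event $\big|\|u\|\|v\|-1\big|\le1/(L\sqrt p)$. It has probability $\Omega(1/L)$, so the conclusion survives. The directions of $u$ and $v$ remain uniform. On this event, normalizing $u$ and $v$ changes the law of the answers by relative entropy at most $E/(2L^2p)=o(1)$.

**Upper bound.** We use a damped form of the noisy power method (Hardt & Price, 2014). Fix a small $\lambda>0$, and start from independent $f_0,g_0\sim\mathcal N(0,I/p)$.

At step $j$, query $\sqrt{\lambda p}\,f_j$ for Agent 1 and $\sqrt{\lambda p}\,g_j$ for Agent 2. Call the answers $r_j$ and $r_j'$, and set
$$f_{j+1}=\frac{f_j+\sqrt{\lambda/p}\;r_j'}{\sqrt{1+\lambda}},\qquad g_{j+1}=\frac{g_j+\sqrt{\lambda/p}\;r_j}{\sqrt{1+\lambda}}.$$

The components of $f_j$ and $g_j$ orthogonal to $u$ and $v$ keep their initial laws. The variables $f_j\cdot u\pm g_j\cdot v$ are Gaussian autoregressions with coefficients $(1\pm\lambda)/\sqrt{1+\lambda}$ and noise variance of order $1/p$. The sum has variance of order $(1+\lambda)^j/p$, and the difference has variance $O(1/p)$.

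Stop at the first $N$ with $(1+\lambda)^N\ge p/\sqrt L$. With probability tending to one, all $f_j$ and $g_j$ with $j\le N$ have norm $1+o(1)$. The overlap $g_N\cdot v$ is centered Gaussian with variance of order $L^{-1/2}$.

Finally, query $\sqrt p\,L^{3/8}g_N$ for Agent 2, and let $w$ be the normalized answer. The signal has norm of order $\sqrt p\,L^{1/8}$ in probability, and the noise has norm of order $\sqrt p$. So $|w\cdot u|\to1$ in probability.

With probability tending to one, each agent uses energy $(\lambda/\ln(1+\lambda)+o(1))\,pL$. This is below $(1+\delta)pL$ for small $\lambda$. The algorithm stops if a query would exceed that budget. $\square$
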